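# Distributionally Robust Counterpart in Markov Decision Processes Whose Parameters Are Drawn Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributionally robust Markov decision processes in which the uncertain parameters are drawn once and then stay fixed. The known dynamic programs assume a fresh draw at every visit, and they depend only on the mean of the parameters. We show that one further number per state-action pair, its *dispersion* $\kappa$, governs the difference between the two models. Subtracting $9\kappa/(1-\gamma)$ from the rewards turns the known dynamic program into a valid lower bound, for arbitrary state-wise independent distributions and any number of states. Conversely, when $\gamma\ge1/2$, every distribution of a transition vector requires a penalty of at least $\kappa/(16(1-\gamma))$. The resulting strategy is within $O(\kappa/(1-\gamma)^2)$ of the best stationary strategy, and of the best history-dependent strategy for moment-type ambiguity sets. Unless P = NP, no polynomial-time method improves this accuracy by more than a constant factor wherever the bound is nontrivial.

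## I. Introduction

Markov decision processes (MDPs) are the standard model of sequential decisions under randomness. Their parameters usually come from data, and estimation errors can make a nominally optimal strategy perform poorly [1]. Robust MDPs [2]–[4] guard against the worst parameter in a set. Distributionally robust MDPs [5] treat the parameter as random and guard against the worst distribution in an ambiguity set. Yu and Xu [6] extended this approach to the general ambiguity sets of [7], which express variance, absolute deviation and multimodality. A further extension appears in [8].

These methods solve a *resampled* model, where the parameters of a state are drawn afresh at each visit. Only the mean of the distribution then matters. Estimation error, however, is drawn once and persists, which gives the *static* model (see [9, Sec. 4.6]). Remark 1 of [6] proposes the resampled value as a lower bound and an approximation for fixed parameters. For parameters drawn once the lower bound fails (Example 1), and no approximation guarantee is given there.

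The static model has resisted dynamic programming. Benyamine et al. [10] prove that, among nonconstant monotone law-invariant criteria, only the worst case and the best case satisfy a Bellman equation for static kernels. Li and Zhou [11] obtain a recursion over the infinite-dimensional space of priors. With correlation across states the problem is NP-hard [12].

Existing quantitative comparisons have different limitations:

- The corrections of [13] are proportional to a standard deviation and grow with the number of states.
- The second-order formulas of [1] are asymptotic.
- The bonus of [14] requires Dirichlet priors and is quadratic in the horizon.
- Variance recursions [15], [16] assume that no state is revisited, in which case the two models have the same expected value.
- Bounds for empirical kernels [17] rely on exponential concentration.

Let $H=1/(1-\gamma)$. Compared with these works, our contributions are the following.

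1. We determine the least reward penalty that makes the resampled model safe for the static one, up to a universal constant and for every distribution. It is $\Theta(H\kappa)$, where $\kappa$ is at most the largest variance-to-mean ratio of the probability of an event (Theorem 1). No assumption is made on tails, cycles, small transition probabilities or the number of successors.
2. This gives a counterpart of the static model that is as easy to solve as the problem in [6] and has error $O(\kappa H^2)$ (Theorem 2).
3. For every fixed $\gamma\ge1/2$ and $\kappa$, the best accuracy achievable in polynomial time is $\Theta(\min\{H,\kappa H^2\})$ for moment-type sets, unless P = NP (Theorem 3).

Our starting point is that the value is a linear-fractional function of any single row. This classical fact underlies Kalikow's method for random walks in random environments [18], which has been made quantitative for small elliptic perturbations [19] and Dirichlet rows [20]. We prove a distribution-free estimate for one row, and then add the rows up by an interpolation whose error term bounds itself.

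Section II sets up the problem. Section III compares the two models, Section IV derives the counterpart, and Section V proves the complexity bound. Section VI concludes.

## II. Preliminaries

We consider an MDP with finite state set $S$, finite action sets $A_s$, initial state $s^{ini}$ and discount factor $\gamma\in(0,1)$. Put $\varepsilon=1-\gamma=1/H$. The parameters are the transition probabilities $\mathbf p$ and the expected rewards $\mathbf r$, with $r(s,a)\in[0,1]$. Strategies in $\Pi^{HR}$ are randomized and may depend on past states and actions. Write

$$u(\pi,\mathbf p,\mathbf r)=\mathbb E^{\mathbf p}_\pi\sum_{t\ge1}\gamma^{t-1}r(s_t,a_t).$$

We also use this notation with other functions of $(s,a)$ in place of $\mathbf r$. A bar denotes a mean.

Each state has an ambiguity set $\mathcal C_s$ of distributions of $(\mathbf p_s,\mathbf r_s)$. As in [5], [6], the set $\mathcal C_S$ consists of the products $\mu=\bigotimes_s\mu_s$ with $\mu_s\in\mathcal C_s$. Parameters within one state may be arbitrarily dependent. The static model is

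$$w(\pi,\mu)=\mathbb E_\mu\,u(\pi,\mathbf p,\mathbf r),\qquad J(\pi)=\inf_{\mu\in\mathcal C_S}w(\pi,\mu),\qquad J^*=\sup_{\pi\in\Pi^{HR}}J(\pi).$$

The resampled model replaces $w(\pi,\mu)$ by $u(\pi,\bar{\mathbf p},\bar{\mathbf r})$.

**Example 1 (The mean is not safe).** Let $\gamma\ge2/3$. The initial state has reward $0$. With probability $p$ it moves to an absorbing state with reward $1$, and otherwise it stays. Then $u=H\gamma p/(\varepsilon+\gamma p)$. If $\gamma p$ is $0$ or $2\varepsilon$ with equal probability, the resampled value is $H/2$ and the static value is $H/3$.

We view discounting as absorption. Add two absorbing states $\top,\bot$ and define the *extended row*

$$\mathbf q_{s,a}=\big(\gamma\,p(\cdot|s,a),\ \varepsilon\,r(s,a),\ \varepsilon\,(1-r(s,a))\big),$$

a probability vector on $\hat S=S\cup\{\top,\bot\}$. Under these rows, $u/H$ is the probability of absorption at $\top$. The expected number of uses of $(s,a)$ is its discounted occupancy.

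**Definition 1 (Dispersion).** Let $D(x,y)=(x-y)^2/(x+y+\varepsilon)$. The dispersion of $(s,a)$ under $\mu$ is

$$\kappa_\mu(s,a)=\max_{B\subseteq\hat S}\ \mathbb E_\mu\,D\big(q_{s,a}(B),\bar q_{s,a}(B)\big).$$

The function $D$ is jointly convex on $[0,1]^2$, and a convex function on a cube is maximized at a vertex. Hence

$$\mathbb E_\mu\,D(\mathbf q_{s,a}\cdot\mathbf f,\ \bar{\mathbf q}_{s,a}\cdot\mathbf f)\le\kappa_\mu(s,a)\qquad\text{for all }\mathbf f\in[0,1]^{\hat S}.\tag{1}$$

## III. MDPs with parameters drawn once

This section compares the static and resampled values under a fixed distribution. The next theorem is our main result.

**Theorem 1.**

1. *Let $\mu=\bigotimes_s\mu_s$, let $\pi$ be a stationary randomized strategy, and put $K=u(\pi,\bar{\mathbf p},\kappa_\mu)$. Then*
$$|w(\pi,\mu)-u(\pi,\bar{\mathbf p},\bar{\mathbf r})|\le9HK,\qquad \operatorname{Var}_\mu u(\pi,\mathbf p,\mathbf r)\le48H^2K.$$
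2. *Let $\gamma\ge1/2$, let $r_0\in[0,1]$, and let $\nu$ be any distribution on a finite probability simplex. There is a single-action MDP whose initial state has reward $r_0$ and a transition vector with law $\nu$, all other parameters being known, such that*
$$u(\pi,\bar{\mathbf p},\bar{\mathbf r})-w(\pi,\mu)\ge HK/16.$$

To interpret the theorem, consider rules that assign a penalty $c(s,a)$ using only $\gamma$ and the distribution of the parameters of $(s,a)$, with no penalty for known parameters. Call a rule *valid* if $w(\pi,\mu)\ge u(\pi,\bar{\mathbf p},\bar{\mathbf r}-c)$ in every MDP and for every stationary $\pi$. Part 1 shows that $c=9H\kappa_\mu$ is valid. Part 2 shows that every valid rule charges at least $H\kappa_\mu/16$ to every uncertain transition vector with known reward.

*Proof.* We first estimate the effect of one random row, then add up the rows, and finally construct the MDP of part 2.

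Consider a random Markov chain on $S$ and some absorbing states, started at $s^{ini}$. Call it *admissible with constants $\kappa_s$* if:

- its rows $\mathbf q_s$ are independent;
- each row puts mass at least $\varepsilon$ on the absorbing states;
- $\mathbb E\,D(\mathbf q_s\cdot\mathbf f,\bar{\mathbf q}_s\cdot\mathbf f)\le\kappa_s$ for every $[0,1]$-valued $\mathbf f$.

Given the rows, let $\varphi$ be the probability of absorption at a chosen target state, and let $G_s$ be the expected number of visits to $s$.

**Lemma 1.** *Fix all rows other than $\mathbf q_s$ at any probability vectors with absorbing mass at least $\varepsilon$. Then $G_s$ is convex in $\mathbf q_s$, and*

$$|\mathbb E\varphi(\mathbf q_s)-\varphi(\bar{\mathbf q}_s)|\le3\kappa_sG_s(\bar{\mathbf q}_s),\qquad \mathbb E\big(\varphi(\mathbf q_s)-\varphi(\bar{\mathbf q}_s)\big)^2\le6\kappa_sG_s(\bar{\mathbf q}_s).$$

*Proof.* Starting from $j$, let $h_j$ be the probability of hitting $s$, and let $g_j$ be the probability of reaching the target before hitting $s$. Thus $h_s=1$ and $g_s=0$. These numbers do not depend on $\mathbf q_s$. With $f_j=1-h_j$ we have $0\le g_j\le f_j\le1$. Put

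$$X=\mathbf q_s\cdot\mathbf g,\qquad F=\mathbf q_s\cdot\mathbf f\ge\varepsilon,\qquad Y=F-X,\qquad\rho=X/F\in[0,1].$$

Splitting a path at its visits to $s$ gives

$$\varphi=g_{s^{ini}}+h_{s^{ini}}\,\rho,\qquad G_s=h_{s^{ini}}/F.\tag{2}$$

In particular, $G_s$ is convex.

Write $\rho_0=\bar X/\bar F$ and $M=\max\{F,\bar F\}$. Put $\delta X=X-\bar X$, and define $\delta Y,\delta F$ likewise. For $W\in\{X,Y,F\}$ we have $W+\bar W+\varepsilon\le3M$, so admissibility gives

$$\mathbb E\big[(\delta W)^2/M\big]\le3\kappa_s.\tag{3}$$

Direct calculation shows that

$$(\rho-\rho_0)F=\delta X-\rho_0\,\delta F,\qquad(\rho-\rho_0)\bar F=\delta X-\rho\,\delta F.\tag{4}$$

Consequently, for some random $t\in[0,1]$,

$$(\rho-\rho_0)M=\delta X-t\,\delta F=(1-t)\,\delta X-t\,\delta Y.\tag{5}$$

The first expression in (4) has mean zero. Therefore

$$\bar F\,\mathbb E(\rho_0-\rho)=\mathbb E[(\rho-\rho_0)\,\delta F].\tag{6}$$

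By (5), the right side is at most $\mathbb E[\delta X\,\delta F/M]$. By Cauchy–Schwarz and (3), this is at most $3\kappa_s$. Exchanging $X$ and $Y$ replaces $\rho$ by $1-\rho$ and gives the opposite bound. Also, by (5) and (3),

$$\mathbb E(\rho-\rho_0)^2\le\mathbb E\,\frac{(\delta X)^2+(\delta Y)^2}{M\bar F}\le\frac{6\kappa_s}{\bar F}.$$

Both claims now follow from (2). ∎

Lemma 1 counts visits in an environment where the other rows are still random. These counts can be much larger than those of the mean chain. The next lemma shows that the latter nevertheless suffice.

**Lemma 2.** *For an admissible chain with absorbing states $\top,\bot$ and target $\top$, put $K=\sum_s\kappa_sG_s(\bar{\mathbf q})$. Then $|\mathbb E\varphi-\varphi(\bar{\mathbf q})|\le9K$ and $\operatorname{Var}\varphi\le48K$.*

*Proof.* Add an absorbing state $\dagger$. At each visit to $s$, send the chain to $\dagger$ with probability $k_s=\min\{1,3\kappa_s\}$, and otherwise use $\mathbf q_s$. By convexity of $D$ and $D(x,x)=0$, the new chain is admissible with the same constants.

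Mark its quantities with $\dagger$. Its probability of absorption at $\dagger$ is

$$\psi=\sum_sk_sG^\dagger_s.$$

Coupling the two chains gives

$$\varphi^\dagger\le\varphi\le\varphi^\dagger+\psi,\qquad\psi_0:=\psi(\bar{\mathbf q})\le3K.\tag{7}$$

For $\lambda\in[0,1]$, let each row independently follow its own law with probability $\lambda$ and equal its mean otherwise. Denote the resulting expectation by $\mathbb E_\lambda$. For $\chi\in\{\varphi^\dagger,\psi\}$, the product rule gives

$$\frac d{d\lambda}\mathbb E_\lambda\chi=\sum_s\mathbb E_\lambda\Big[\mathbb E_{\mathbf q_s}\chi(\mathbf q_s,\mathbf q_{-s})-\chi(\bar{\mathbf q}_s,\mathbf q_{-s})\Big],$$

where the inner expectation uses the original law of row $s$.

The bracket has absolute value at most $k_sG_s^\dagger(\bar{\mathbf q}_s,\mathbf q_{-s})$. This is Lemma 1 when $k_s<1$, and the bracket vanishes when $k_s=1$. The interpolation preserves the mean of each row, and $G^\dagger_s$ is convex in row $s$. Jensen's inequality therefore yields

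$$\Big|\frac d{d\lambda}\mathbb E_\lambda\chi\Big|\le\sum_sk_s\,\mathbb E_\lambda G_s^\dagger=\mathbb E_\lambda\psi.\tag{8}$$

Taking $\chi=\psi$ gives $\mathbb E_\lambda\psi\le e^\lambda\psi_0$. Taking $\chi=\varphi^\dagger$ and integrating then gives $|\mathbb E\varphi^\dagger-\varphi^\dagger(\bar{\mathbf q})|\le(e-1)\psi_0$. By (7),

$$\mathbb E\varphi\ge\varphi(\bar{\mathbf q})-e\psi_0\ge\varphi(\bar{\mathbf q})-9K.$$

The same argument with target $\bot$ gives the upper bound.

For the variance, the Efron–Stein inequality [21], Lemma 1 and the same Jensen step give

$$\operatorname{Var}\varphi^\dagger\le\sum_s\mathbb E\big(\varphi^\dagger(\mathbf q)-\varphi^\dagger(\bar{\mathbf q}_s,\mathbf q_{-s})\big)^2\le2\,\mathbb E\psi\le2e\psi_0.$$

Moreover, $\mathbb E(\varphi-\varphi^\dagger)^2\le\mathbb E\psi\le e\psi_0$. Hence $\operatorname{Var}\varphi\le(1+\sqrt2)^2e\psi_0\le48K$. ∎

For part 1, take $\mathbf q_s=\sum_a\pi_s(a)\mathbf q_{s,a}$. By (1) and convexity, this chain is admissible with $\kappa_s=\sum_a\pi_s(a)\kappa_\mu(s,a)$. The two definitions of $K$ agree and $u=H\varphi$, so Lemma 2 applies.

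For part 2, let the successors of $s=s^{ini}$ be distinct new states. Let $B$ attain the dispersion $\kappa$ of $s$. Since the reward is known, we may take $B\subseteq S$. Put

$$Z=\gamma\,p(B),\qquad m=\mathbb EZ,\qquad b=\max\{\varepsilon,m/2\}\le1/2.$$

Make the successors in $B$ absorbing with reward $1$. Each other successor has reward $0$. It returns to $s$ with probability $(1-b)/\gamma\le1$, and otherwise enters an absorbing state with reward $0$. In the notation of Lemma 1,

$$X=\varepsilon r_0+Z,\qquad F=\varepsilon+b\gamma+(1-b)Z,\qquad\rho-\rho_0=\frac{d\,(Z-m)}{F\bar F},$$

where $d=\varepsilon+b\gamma-(1-b)\varepsilon r_0\ge b$. We have $F\le2(Z+m+\varepsilon)$ and $\bar F\le4b$. Thus (6) gives

$$\bar F\,\mathbb E(\rho_0-\rho)=\frac{d(1-b)}{\bar F}\,\mathbb E\frac{(Z-m)^2}F\ge\frac18\cdot\frac\kappa2.$$

Since $u=H\rho$ and $K=\kappa/\bar F$, part 2 follows. ∎

## IV. Distributionally robust counterpart

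We now return to ambiguity sets. Let $\mathcal Z_s$ be the set of means of members of $\mathcal C_s$.

**Assumption 1.** Each $\mathcal Z_s$ is convex. There are families $\mathcal D_s\subseteq\mathcal C_s$ and known numbers $\kappa(s,a)\le\kappa^*$ such that:

1. every member of $\mathcal C_s$ is a mixture of members of $\mathcal D_s$;
2. every point of $\mathcal Z_s$ is the mean of a member of $\mathcal D_s$;
3. the dispersion of $(s,a)$ is at most $\kappa(s,a)$ under every member of $\mathcal D_s$.

The ambiguity sets in the standard form of [6] have convex $\mathcal Z_s$, and $\mathcal D_s=\mathcal C_s$ is always allowed. A smaller family can give a smaller bound. For instance, if $\mathcal C_s$ only prescribes a convex support, the point masses give $\kappa=0$.

Given a function $c(s,a)$, consider the S-robust equation of [5], [6] with shifted rewards:

$$v(s)=\max_{\pi_s}\ \inf_{(\mathbf p_s,\mathbf r_s)\in\mathcal Z_s}\ \sum_a\pi_s(a)\Big[r(s,a)+c(s,a)+\gamma\sum_{s'}p(s'|s,a)v(s')\Big].\tag{9}$$

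Let $\tilde v[c]$ be its solution at $s^{ini}$, and let $\pi[c]$ be a stationary strategy of maximizers. With $\mathcal Z=\prod_s\mathcal Z_s$, the theory of convex state-wise robust MDPs [4], [5] gives

$$\tilde v[c]=\inf_{\mathcal Z}u(\pi[c],\mathbf p,\mathbf r+c)=\sup_{\pi\in\Pi^{HR}}\inf_{\mathcal Z}u(\pi,\mathbf p,\mathbf r+c).\tag{10}$$

Closedness of $\mathcal Z_s$ is not needed, because $u$ is continuous in the parameters.

**Definition 2.** The *static counterpart* is (9) with $c=-9H\kappa$. Its value and strategy are denoted by $\hat v$ and $\hat\pi$.

**Theorem 2.** *Under Assumption 1 the following hold.*

1. *$J(\hat\pi)\ge\hat v\ge\tilde v[0]-9\kappa^*H^2$. Moreover, for every $\mu\in\mathcal C_S$ and $\beta\in(0,1)$, with probability at least $1-\beta$ over the draw,*
$$u(\hat\pi,\mathbf p,\mathbf r)\ge\hat v-\sqrt{48\kappa^*H^3/\beta}.$$
2. *Every stationary $\pi$ satisfies $J(\pi)\le\hat v+18\kappa^*H^2$.*
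3. *If each $\mathcal C_s$ contains the point mass at each point of $\mathcal Z_s$, then*
$$\hat v\le J(\hat\pi)\le J^*\le\tilde v[0]\le\hat v+9\kappa^*H^2.$$
4. *If $\mathbb E\|\sqrt{\mathbf q_{s,a}}-\sqrt{\bar{\mathbf q}_{s,a}}\|_2^2\le\eta(s,a)$ under every member of $\mathcal D_s$, then $J^*\le\tilde v[35H\eta]$.*

By Jensen's inequality, the condition in part 3 holds for sets defined by a convex support and upper bounds on expectations of convex functions. We call these *moment-type* sets. The condition holds for all four examples of [6]. Part 4 covers multimodal sets, where learning can be profitable.

*Proof.* Every $\mu\in\mathcal C_S$ is a mixture of products $\nu=\bigotimes_s\nu_s$ with $\nu_s\in\mathcal D_s$. For each such $\nu$, Theorem 1 and (10) show that $u(\hat\pi,\mathbf p,\mathbf r)$ has mean at least $\hat v$ and variance at most $48\kappa^*H^3$. Apply Chebyshev's inequality and average over $\nu$. Since $|\tilde v[c]-\tilde v[0]|\le H\|c\|_\infty$, part 1 follows.

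Every point of $\mathcal Z$ is the mean of such a product $\nu$. For stationary $\pi$, Theorem 1 and (10) therefore give $J(\pi)\le\tilde v[9H\kappa]$, which proves part 2. For part 3, restrict the infimum defining $J$ to point masses and use (10).

Part 4 follows like part 2 from the next lemma, a likelihood-ratio expansion whose linear term cancels in the mixture.

**Lemma 3.** *If $\mathbb E_\nu\|\sqrt{\mathbf q_{s,a}}-\sqrt{\bar{\mathbf q}_{s,a}}\|_2^2\le\eta(s,a)$ for all $(s,a)$, then every $\pi\in\Pi^{HR}$ satisfies*
$$|w(\pi,\nu)-u(\pi,\bar{\mathbf p},\bar{\mathbf r})|\le35H\,u(\pi,\bar{\mathbf p},\eta).$$

*Proof.* Let $\mathbb E_0$ denote expectation over the first $n$ steps under the rows $\bar{\mathbf q}$. For a draw $\mathbf q$, put

$$x_t=\frac{q_{s_t,a_t}(s_{t+1})}{\bar q_{s_t,a_t}(s_{t+1})}-1,$$

with $x_t=0$ after absorption. For almost every draw, the $x_t$ are martingale differences and $L=\prod_t(1+x_t)$ is the likelihood ratio of the trajectory.

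Let $R=L-1-\sum_tx_t$. We have $\mathbb E_0R=0$, and $\mathbb E_\nu x_t=0$ on each fixed trajectory. Hence the static and resampled probabilities of any event differ by at most $\mathbb E_\nu\mathbb E_0\max\{-R,0\}$.

Put $y_t=\min\{x_t,1\}$ and $Q=\sum_ty_t^2$. Let $N$ be the sum of the $y_t$ after subtracting their conditional means. These means are nonpositive, so $N\ge\sum_ty_t$. Also $\mathbb E_0N^2\le\mathbb E_0Q$. There are two cases.

- If $Q\le1/4$, then $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ gives $L\ge1+\sum_ty_t-Q$.
- If $Q>1/4$, then $1+\sum_ty_t-L\le1+N\le5Q+N^2$.

In both cases $-R\le5Q+N^2+\sum_t(x_t-y_t)$. Finally,

$$6y_t^2+x_t-y_t\le35\big(\sqrt{1+x_t}-1\big)^2.$$

For $x_t\le1$ this holds because $6(1+\sqrt2)^2<35$, and for $x_t>1$ the right side has the larger derivative. Taking expectations bounds the difference of probabilities by $35\,u(\pi,\bar{\mathbf p},\eta)$. Apply this to absorption at $\top$ within $n$ steps and let $n\to\infty$. ∎

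This completes the proof of Theorem 2. ∎

We next consider computation. The penalty adds a term linear in $\pi_s$ to the conic program of [6, Theorem 2]. Thus, under the assumptions made there, each Bellman update of the static counterpart is a conic program of the same size. Value iteration converges at rate $\gamma$.

Only an upper bound on the dispersion is required. The examples below give such bounds for a transition vector $\mathbf p$ with mean $\mathbf m$ and a known reward. They all use

$$\kappa_\mu\le\max_{B\subseteq S}\ \mathbb E\,\frac{(p(B)-m(B))^2}{p(B)+m(B)},\qquad 0/0:=0.$$

For a random reward, it suffices to double the bound and add $2\varepsilon\operatorname{Var}r$.

**Example 2 (Variance).** If $\operatorname{Cov}(\mathbf p)\preceq\kappa\operatorname{diag}(\mathbf m)$, the dispersion is at most $\kappa$. This gives $\kappa=1/(N+1)$ for a Dirichlet law of total weight $N$, and $\kappa=1/N$ for the empirical distribution of $N$ samples. Hence the plug-in value of a fixed stationary strategy has bias at most $9H^2/N$ and variance at most $48H^3/N$. These bounds hold for every $N\ge1$, with no logarithm and no dependence on $|S|$.

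**Example 3 (Mean absolute deviation).** If $\mathbb E\|\mathbf p-\mathbf m\|_1\le2\alpha$, the dispersion is at most $\alpha$.

**Example 4 (Confidence set).** Let $\mathbf c$ be a probability vector. Suppose that, with probability at least $1-\alpha$, we have $|p_j-c_j|\le\tau c_j$ for all $j$. Every bounded $Z\ge0$ and constant $z\ge0$ satisfy

$$\mathbb E\frac{(Z-\bar Z)^2}{Z+\bar Z}\le2\,\mathbb E\big(\sqrt Z-\sqrt{\bar Z}\big)^2\le4\operatorname{Var}\sqrt Z\le4\,\mathbb E\big(\sqrt Z-\sqrt z\big)^2.$$

Taking $Z=p(B)$ and $z=c(B)$ bounds the dispersion by $4(\tau^2+\alpha)$. The mean need not be known.

**Remark 1 (Stationary and history-dependent strategies).** Theorem 1 does not extend to all strategies. For a prime $N$, let the successors of $s$ be the points of $\mathbb F_N^2$, each returning to $s$. Let $\mathbf p$ be uniform on the graph of a uniformly random affine function. Pairwise independence gives dispersion at most $1/N$. Yet three sampled successors are always collinear in the static model, and only with probability $O(1/N)$ in the resampled one. A history-dependent strategy can make its reward depend on this event.

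## V. Computational complexity

For moment-type sets, Theorem 2 achieves error at most $\min\{H,9\kappa^*H^2\}$, since all values lie in $[0,H]$. We now show that this order is optimal among polynomial-time methods.

**Theorem 3.** *There is a universal $c>0$ with the following property. Fix rationals $\gamma\in[1/2,1)$ and $\kappa^*\in(0,1]$. Consider instances satisfying Assumption 1 whose ambiguity sets prescribe only a polyhedral support and possibly a mean. It is NP-hard to compute $J^*$ within $c\min\{H,\kappa^*H^2\}$, even with one action per state. With two actions at the initial state, it is NP-hard to find a strategy within that distance of optimal.*

*Proof.* For a graph $\Gamma$, let $\operatorname{cut}(\Gamma)$ be the largest fraction of its edges in a cut. There are rationals $c_0<c_1$ such that distinguishing $\operatorname{cut}(\Gamma)\le c_0$ from $\operatorname{cut}(\Gamma)\ge c_1$ is NP-hard for graphs of maximum degree three [22].

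Let $E$ contain both orientations of each edge. We first build an undiscounted chain $P$ on the vertices, the arcs in $E$, and two absorbing states *win* and *lose*. It starts at a uniformly random arc. Fix $\theta\in(0,1/6]$ and $\sigma\in(0,1]$.

- A vertex $x$ has a parameter $z_x\in[0,1]$. It moves to each neighbor with probability $\theta z_x/3$, and to each arc entering $x$ with probability $\theta(1-z_x)/3$. The remaining mass is split equally between *win* and *lose*.
- An arc $i=(x,y)$ has a parameter $\xi_i\in[-1,1]$. It moves to $x$ with probability $\theta(1-\sigma\xi_i)$, to *win* with probability $(1-\theta)/2+\theta\sigma\xi_i$, and to *lose* with probability $(1-\theta)/2$.

Each $z_x$ may have any distribution, and each $\xi_i$ may have any distribution with mean zero. Let $\varphi$ be the probability of winning.

**Lemma 4.** *With an implied constant independent of $\Gamma$ and $\sigma$,*

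$$\inf_\mu\mathbb E_\mu\varphi=\frac12-\frac{\theta^4\sigma^2}{36}\big(\operatorname{cut}(\Gamma)+O(\theta)\big).$$

*Proof.* Only the arcs treat winning and losing differently, so

$$2\varphi-1=\theta\sigma\sum_{i\in E}\xi_iG_i.$$

For $i=(x,y)$, let $h_i$ be the probability of ever visiting $i$. Let $\ell_i$ be $\theta$ times the probability of hitting $i$ from $x$. Neither depends on $\xi_i$, and $G_i=h_i/(1-\ell_i+\sigma\ell_i\xi_i)$. Using independence and $\mathbb E\xi_i=0$, we get

$$1-2\,\mathbb E\varphi=\theta\sigma^2\,\mathbb E\sum_i\frac{h_i\,\ell_i\,\xi_i^2}{(1-\ell_i)(1-\ell_i+\sigma\ell_i\xi_i)}.\tag{11}$$

Each step avoids absorption with probability at most $2\theta$. Hence $\sum_ih_i\le1+O(\theta)$, while $h_i\ge1/|E|$.

The only path of length at most two from $x$ to $i$ is $x\to y\to i$. Therefore

$$\ell_i=\theta^3z_x(1-z_y)/9+O(\theta^4).$$

Substituting into (11) gives

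$$1-2\,\mathbb E\varphi=\frac{\theta^4\sigma^2}9\Big(\frac1{|E|}\sum_{i=(x,y)}\mathbb E[\xi_i^2]\;\bar z_x(1-\bar z_y)+O(\theta)\Big).$$

The sum is largest when $\xi_i=\pm1$ and, by multilinearity, $\bar z_x\in\{0,1\}$. It then counts the edges of a cut. Since $|E|$ is twice the number of edges, the lemma follows. ∎

Fix a rational $\theta$ so small that the $O(\theta)$ term in Lemma 4 has absolute value at most $(c_1-c_0)/4$. Then there are universal rationals $\alpha_1>\alpha_0>0$ for which it is NP-hard to distinguish

$$\inf_\mu\mathbb E_\mu\varphi\le\tfrac12-\alpha_1\sigma^2\qquad\text{from}\qquad\inf_\mu\mathbb E_\mu\varphi\ge\tfrac12-\alpha_0\sigma^2.$$

We now embed the chain in a discounted MDP. Give reward $1$ to *win*, $0$ to *lose*, and $1/2$ to the other states. With $\lambda=\varepsilon/\gamma\le1$ and unit vectors $\mathbf e_j$, let a vertex or arc $s$ have transition vector

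$$\mathbf p_s=(1-\lambda)\,\mathbf e_s+\lambda\Big(2P_s-\tfrac12\mathbf e_{win}-\tfrac12\mathbf e_{lose}\Big).$$

This is a probability vector because $\theta\le1/6$. For $U$ equal to $\varepsilon$ times the value function, the Bellman equation reads

$$U(s)=\tfrac\varepsilon2+(1-2\varepsilon)U(s)+\varepsilon\big(2P_s\cdot U-\tfrac12\big),$$

that is, $U(s)=P_s\cdot U$. Thus $U$ is the winning probability in $P$. Add an initial state with reward $1/2$ that moves to a uniform arc. Then

$$J^*=\tfrac12+\gamma H\inf_\mu\mathbb E_\mu\varphi.$$

It remains to check Assumption 1. At a vertex, take $\mathcal D_s$ to be the point masses, which have dispersion zero. At an arc, take $\mathcal D_s=\mathcal C_s$. There $|q(B)-\bar q(B)|\le2\varepsilon\theta\sigma$ for every $B$, so the dispersion is at most $\varepsilon\sigma^2$.

Choose a rational $\sigma$ with

$$\tfrac14\min\{1,\kappa^*H\}\le\sigma^2\le\min\{1,\kappa^*H\}.$$

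Assumption 1 then holds. The two cases for $J^*$ are separated by

$$g=\gamma H(\alpha_1-\alpha_0)\sigma^2\ge\tfrac18(\alpha_1-\alpha_0)\min\{H,\kappa^*H^2\}.$$

This proves the first claim.

For the second claim, add an initial action with reward $1/2$ leading to an absorbing state with reward $1/2-(\alpha_0+\alpha_1)\sigma^2/2$. The wrong initial action loses at least $g/2$. A strategy whose loss is below $g/4$ therefore chooses the right action with probability above $1/2$, which decides the instance. Both claims hold with $c=(\alpha_1-\alpha_0)/40$. ∎

## VI. Conclusion

We considered distributionally robust MDPs whose parameters are drawn once. The resampled model uses only the mean of each distribution. For the static model, one further statistic, the dispersion, determines the least valid state-wise penalty up to a universal constant. The penalized S-robust problem keeps the tractability of [6], certifies the static performance, and attains the best order of accuracy possible in polynomial time for moment-type sets.

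We have not optimized the constants. We also leave open whether time-dependent Markov strategies over a finite horizon $T$ obey a dimension-free bound of order $\kappa^*T^2$.
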